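# Lower bounds for penalized robust $M$-estimators with bounded covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many observations a penalized robust $M$-estimator needs when the covariates are bounded and well conditioned but not necessarily sub-Gaussian. The parameter lies in the unit ball of $\mathbb R^d$ and has at most $s$ nonzero coordinates, with $d\ge n^2$ and $s\log^4(d)=o(n)$. The noise is Gaussian, and the loss $\rho$ is fixed within a class of smooth Lipschitz losses containing those of Tukey and Huber. The error $u$ is measured by $|u|_2\vee(|u|_1/\sqrt s)$. In the worst case over designs, the critical sample size for consistency is of order $s^3\log(d)/\rho(\sqrt s)^2$ for the best deterministic convex penalty. It is of order $s^2\log(d)/\rho(\sqrt s)$ for the best deterministic penalty of any kind. The lasso and an $\ell_0$-type penalty attain these orders. For Tukey's loss they equal $s^3\log d$ and $s^2\log d$, although the least squares lasso succeeds throughout the regime.

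**MSC 2020 subject classifications:** Primary 62J07; 62F35; 62C20.

**Key Words:** Lasso; Robust regression; Nonconvexity; Bounded design; Lower bounds.

## 1 Introduction

Suppose that we observe $n$ independent copies of a pair $(X,Y)$ with $Y=X^\top\theta_0+\epsilon$, where $\epsilon$ is independent of $X$ and
$$\theta_0\in\Theta_s=\{\theta\in\mathbb R^d:\ |\theta|_0\le s,\ |\theta|_2\le1\}.$$
Given a robust loss $\rho$ and a penalty $P$, one estimates $\theta_0$ by
$$\widehat\theta\in\operatorname*{arg\,min}_{\theta\in\mathbb R^d}\{\widehat R(\theta)+P(\theta)\},\qquad \widehat R(\theta)=\frac1n\sum_{i=1}^n\rho(Y_i-X_i^\top\theta).\tag{1}$$
The quantities $d$, $s$, $\theta_0$, $P$ and the law of $X$ may vary with $n$. The loss and the law of $\epsilon$ are fixed.

Beyhum and Portier (2022) study (1) with the lasso penalty and a bounded nonconvex loss. On $\Theta_s$, their Proposition 4 gives the $\ell_1$-rate $s\sqrt{\log(nd)/n}$ whenever $s\log(nd)=o(n)$. They ask that $X$ be both bounded and sub-Gaussian. Boundedness controls the empirical process, while sub-Gaussianity keeps the identification margin of their Assumption 1 away from zero. They note that this margin could be allowed to vanish, and leave open how fast.

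There are good reasons to expect that boundedness alone would suffice. For least squares it does, at the price of logarithmic factors in the sample size (Rudelson and Zhou, 2013). For convex Lipschitz losses it does when $s^2\log(d)=o(n)$ (van de Geer, 2008; Sun, Zhou and Fan, 2020), which is the regime emphasized by Beyhum and Portier. For nonconvex losses, the analyses of Loh (2017) and Mei, Bai and Montanari (2018) also rely on sub-Gaussian conditions.

We show that this expectation is false and identify what replaces it. The results below hold when $d\ge n^2$ and $s\log^4(d)=o(n)$, for Gaussian noise and the losses of Assumption 2. Consistency refers to the norm $|u|_2\vee(|u|_1/\sqrt s)$, and $c>0$ is a constant.

1. (convex penalties) If $n\le c\,s^3\log(d)/\rho(\sqrt s)^2$, every deterministic convex penalty is inconsistent for some bounded, well conditioned design and some $\theta_0\in\Theta_s$. One example, with $\pm1$ covariates and identity covariance, defeats all symmetric convex penalties at once, however they are tuned.
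2. (arbitrary penalties) If $n\le c\,s^2\log(d)/\rho(\sqrt s)$, every deterministic penalty is inconsistent for some such design and parameter. No convexity, separability, symmetry or continuity is required.
3. (sharpness) The lasso attains the first order of magnitude and an $\ell_0$-type penalty attains the second, including the factor $\log d$.

Earlier lower bounds for classes of penalties concern least squares. Zhang, Wainwright and Jordan (2017) treat separable penalties and exhibit bad local minima under an ill conditioned design. Celentano and Montanari (2022) treat convex penalties under Gaussian designs with $d$ proportional to $n$. Bellec (2018) shows that a weak norm penalty must fit the noise, an idea that we use in item 1. We know of no earlier bound that separates all penalties from the minimax rate. In a different model, with corrupted responses, Chen, Koehler, Moitra and Yau (2020) exploit the insensitivity of a Lipschitz loss to rare covariate values. The same insensitivity is at work here, without any corruption.

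The proof of item 2 compares the minimal values of the criterion across different true parameters. We locate a parameter $\theta^*$ at which this value is smallest. We then put the truth elsewhere and add to it many coefficients too weak to be detected. They act as extra noise and raise the minimal value, whatever the penalty. Finally, we choose a design under which $\theta^*$ and the truth give the same prediction on all but a fraction $1/s$ of the sample. A robust loss charges too little for that fraction.

**Outline.** Section 2 states the lower bounds and Section 3 the matching sufficient conditions. Section 4 specializes them to common losses, and Section 5 lists open questions. All proofs are in the Appendix.

**Notations.** We write $|\cdot|_p$ for the $\ell_p$-norm and $|u|_0$ for the number of nonzero coordinates of $u$. We set $R=E[\widehat R]$ and
$$r=\sqrt{\log(d)/n},\qquad \|u\|=|u|_2\vee(|u|_1/\sqrt s).$$
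The bound $\|\widehat\theta-\theta_0\|\le C\sqrt s\,r$ thus combines the usual $\ell_2$- and $\ell_1$-rates. Unless stated otherwise, constants depend only on $\rho$, on the law of $\epsilon$ and on the constant $M_X$ below. The standard normal density is $\phi$.

## 2 Lower bounds

### 2.1 General setup

A *penalty* is any function $P:\mathbb R^d\to[0,\infty]$ that is finite somewhere, so constraints are included. It is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Assumption 1.** We have $d\ge n^2$ and $s\log^4(d)/n\to0$.

**Assumption 2.** The loss $\rho$ is even, differentiable and nondecreasing on $\mathbb R_+$, with $\rho(0)=0$. For some $L\ge1$:

- (i) $\psi=\rho'$ is bounded by $L$ and $L$-Lipschitz;
- (ii) $\rho(t)\ge t^2/L$ for $|t|\le1$;
- (iii) $|\rho(x+t)-\rho(x)|\le L\rho(t)$ for all $x\in\mathbb R$ and $|t|\ge1$.

Given the other conditions, (iii) is automatic, for $L$ large enough, if $\rho$ is bounded or grows linearly. The assumption also covers $\log(1+t^2)$ and $(1+t^2)^{p/2}-1$ for $0<p\le1$.

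**Assumption 3.** The noise is symmetric and integrable. The function $g(t)=E[\psi(t+\epsilon)]$ is positive for $t>0$ and has a positive derivative at $0$.

This is the noise condition of Beyhum and Portier. Standard normal noise satisfies it, since then $g(t)=\int_0^\infty\psi(x)\{\phi(x-t)-\phi(x+t)\}dx$.

**Assumption 4.** For some constant $M_X\ge1$, we have $E[X]=0$, $|X|_\infty\le M_X$, and the eigenvalues of $E[XX^\top]$ lie in $[1/M_X,M_X]$.

Under Assumptions 1 and 4 with Gaussian noise, the least squares lasso satisfies $\|\widehat\theta-\theta_0\|=O_P(\sqrt s\,r)=o_P(1)$ (Bickel, Ritov and Tsybakov, 2009; Rudelson and Zhou, 2013). The obstacles below are therefore not information-theoretic.

### 2.2 Convex penalties

Our first example is a regression on Walsh functions. Let $U_0,U_1,\dots$ be independent random signs. For $1\le j\le d$ with binary expansion $j=\sum_l j_l2^l$, set $X_j=\prod_lU_l^{j_l}$. These variables are pairwise independent signs, so Assumption 4 holds with $M_X=1$.

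Let $m$ be the power of two in $(s/2,s]$. Let $\theta_0$ equal $m^{-1/2}$ on $\{m,\dots,2m-1\}$ and zero elsewhere. Then
$$X^\top\theta_0=m^{-1/2}X_m\prod_{l<\log_2m}(1+U_l),$$
which is $\pm\sqrt m$ with probability $1/m$ and zero otherwise. This is the Walsh analogue of the Dirac comb, the extremal signal in the uncertainty principle of Donoho and Stark (1989). We call this pair $(X,\theta_0)$ the *Walsh model*.

**Theorem 1.** *Let Assumptions 1–3 hold, with $E|\psi(\epsilon)|>0$. There are constants $c,K_0>0$ with the following property. Suppose that*
$$n\le c\,\frac{s^3\log d}{\rho(\sqrt s)^2}.\tag{2}$$
*Then, in the Walsh model, with probability going to $1$ and simultaneously for all symmetric convex penalties, every solution of (1) satisfies*
$$|\widehat\theta-\theta_0|_1\ge c\sqrt s.$$
*For $P=\lambda|\cdot|_1$ with $\lambda\ge K_0r$, it also satisfies $|\widehat\theta-\theta_0|_2\ge c/4$.*

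Since $|\theta_0|_1\le\sqrt s$, the $\ell_1$-error is, up to a constant, at least that of the zero estimator. The result covers the lasso, the elastic net, SLOPE and their constrained forms, even when they are tuned with knowledge of the data and of $\theta_0$.

Symmetry can be dropped if the example is allowed to depend on the penalty.

**Theorem 2.** *Let Assumptions 1–3 hold, with $E|\psi(\epsilon)|>0$. There is a constant $c>0$ such that the following holds under (2). For every deterministic sequence of convex penalties, there exist designs satisfying Assumption 4 with $M_X=100$ and parameters $\theta_0\in\Theta_s$ such that, with probability going to $1$, every solution of (1) satisfies $\|\widehat\theta-\theta_0\|\ge c$.*

### 2.3 Arbitrary penalties

The next theorem is our main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\epsilon\sim\mathcal N(0,1)$. There is a constant $c>0$ with the following property. Let $B=B_n$ satisfy*
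$$\sqrt s\,r\le B\le1\qquad\text{and}\qquad\rho(B\sqrt s)\le c\,\frac{s^2\log d}{n}.\tag{3}$$
*For every deterministic sequence of penalties, there exist designs satisfying Assumption 4 with $M_X=100$ and parameters $\theta_0\in\Theta_s$ such that, with probability going to $1$, every solution of (1) satisfies*
$$\|\widehat\theta-\theta_0\|\ \ge\ |\widehat\theta-\theta_0|_2\vee r|\widehat\theta-\theta_0|_1\ \ge\ cB.$$

Taking $B=1$ shows that no penalty is consistent over all designs when $n\le c\,s^2\log(d)/\rho(\sqrt s)$. Radii below $\sqrt s\,r$ are left out because the minimax bound already covers them (Raskutti, Wainwright and Yu, 2011).

The penalty may depend on $n$, $d$, $s$, $B$ and $\rho$, but not on the data or on the law of $X$. If $\widehat\theta$ has at most $n/\log d$ nonzero coordinates, then $r|\widehat\theta-\theta_0|_1\le\sqrt2\,|\widehat\theta-\theta_0|_2$. For such estimators the lower bound holds in the $\ell_2$-norm alone.

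## 3 Sufficient conditions

### 3.1 A bound on the true risk

**Proposition 1.** *Under Assumptions 2–4, there is a constant $c>0$ such that, for all $u\neq0$,*
$$R(\theta_0+u)-R(\theta_0)\ge c\,\frac{|u|_2^2}{|u|_1^2}\,\rho(|u|_1).$$

On unit vectors with $|u|_1\le4\sqrt s$, the identification margin is therefore at least of order $q=\rho(\sqrt s)/s$. The Walsh model attains this order at $u=-\theta_0$. In terms of $q$, the two critical sample sizes are $s\log(d)/q^2$ and $s\log(d)/q$. For the present model, this says how fast the margin of Beyhum and Portier may vanish.

### 3.2 The lasso penalty

**Theorem 4.** *Let Assumptions 1–4 hold, let $\theta_0\in\Theta_s$, and let $P=Kr|\cdot|_1$ with $K$ a large enough constant. There is a constant $C$, depending also on $K$, such that the following hold with probability going to $1$.*

- *(i) If $n\ge Cs^3\log(d)/\rho(\sqrt s)^2$, every solution of (1) satisfies $\|\widehat\theta-\theta_0\|\le C\sqrt s\,r$.*
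- *(ii) If $n\ge Cs^2\log d$, some local minimizer of $\widehat R+P$ satisfies the same bound.*

Part (i) matches Theorems 1 and 2. Within a constant factor of the critical sample size, the worst-case error falls from a constant to the usual rate.

### 3.3 A nonconvex penalty

**Theorem 5.** *Let Assumptions 1–4 hold and let $\theta_0\in\Theta_s$. Suppose that $\rho$ is bounded or that $\epsilon$ is sub-Gaussian. Let $P(\theta)=Kr^2|\theta|_0+|\theta|_1/n$ with $K$ a large enough constant. There is a constant $C$, depending also on $K$, such that, with probability going to $1$, every solution of (1) satisfies $|\widehat\theta|_0\le4s$ and*
$$\rho\big(\sqrt s\,\|\widehat\theta-\theta_0\|\big)\le C\,\frac{s^2\log d}{n}.\tag{4}$$
*In particular, $\|\widehat\theta-\theta_0\|=o_P(1)$ if $s^2\log(d)/\rho(\sqrt s)=o(n)$.*

Inequalities (3) and (4) differ only in the constant. The small $\ell_1$ term serves only to confine $\widehat\theta$ to a ball, as in Proposition 1 of Beyhum and Portier.

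## 4 Applications

In this section, Assumption 1 holds and the noise is standard normal. The worst-case critical sample sizes have the following orders.

| Loss | Best convex penalty | Best penalty |
|---|---|---|
| Bounded (Tukey, Welsch) | $s^3\log d$ | $s^2\log d$ |
| $\log(1+t^2)$ | $s^3\log(d)/\log^2 s$ | $s^2\log(d)/\log s$ |
| $(1+t^2)^{p/2}-1$, $0<p\le1$ | $s^{3-p}\log d$ | $s^{2-p/2}\log d$ |
| Huber | $s^2\log d$ | $s^{3/2}\log d$ |

### 4.1 Tukey's loss

Take the Walsh model with $d=n^2$ and $s=\lfloor n^{2/5}\rfloor$. All hypotheses of Proposition 4 of Beyhum and Portier hold, except sub-Gaussianity, and $s\sqrt{\log(nd)/n}\to0$. Yet, by Theorem 1, the $\ell_1$-error of the global lasso minimizer diverges, whatever the penalty level.

By Theorem 4(ii), the criterion with level $Kr$ still has a local minimizer that attains the usual rate. In this example, global minimization selects the wrong local minimum.

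### 4.2 Huber's loss

Theorems 1 and 2 show that the condition $n\gtrsim s^2\log d$, familiar for bounded designs, cannot be weakened by any deterministic convex penalty.

Nonconvex penalties help, but only in part. Suppose that $s^{3/2}\log d\le n\le c's^2\log d$ with $c'$ small enough. We may take $B=cs^{3/2}r^2/L$ in Theorem 3, and Theorem 5 gives a matching bound. The best worst-case error over all deterministic penalties is thus of exact order
$$s^{3/2}\log(d)/n,$$
which exceeds the minimax rate by the factor $sr$.

## 5 Conclusion

Several questions remain. Our proofs assume $d\ge n^2$, and the thresholds may differ when $d$ is close to $n$. Theorem 3 is proved for Gaussian noise only. It does not cover penalties that depend on the covariates, or losses whose tuning constant grows with $n$. Finally, the estimator of Theorem 5 requires a combinatorial search, and it would be useful to know whether a tractable algorithm for SCAD or MCP attains (4).

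## Appendix A. Technical reminders

In the proofs, $n$ is large enough and the constant $C$ may change from line to line.

### A.1 Increments of the empirical process

The first lemma follows the argument of Section C.2 of Beyhum and Portier (2022).

**Lemma 1.** *Let $d\ge n^2$ and $|X|_\infty\le M_X$. Let $f(\cdot,y)$ be $L$-Lipschitz for every $y$. Let $\Delta(u)$ be the difference between $n^{-1}\sum_i\{f(X_i^\top u,\epsilon_i)-f(0,\epsilon_i)\}$ and its mean. There is $C_0=C_0(L,M_X)$ such that, with probability at least $1-n^{-9}$,*
$$|\Delta(u)|\le C_0r\,(|u|_1\vee n^{-1})\qquad\text{for all }|u|_1\le n^2.$$

**Proof.** Let $D_T=\sup_{|u|_1\le T}|\Delta(u)|$. Symmetrization, contraction and Hoeffding's maximal inequality give $E[D_T]\le4LM_XT\sqrt{2\log(2d)/n}$. Changing one observation changes $D_T$ by at most $2LM_XT/n$. Hence $D_T\le E[D_T]+4LM_XTr$ outside an event of probability $d^{-8}$. Take a union bound over the $O(\log n)$ values $T=2^j/n\le2n^2$, $j\ge0$. ∎

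### A.2 Sparse eigenvalues

The next statement is a special case of the restricted eigenvalue theorem of Rudelson and Zhou (2013) for independent rows with bounded entries. Assumption 1 implies its sample size condition.

**Lemma 2.** *Under Assumption 4, if $s\log(d)\log^3(s\log d)=o(n)$ and $s=o(d)$, then, with probability going to $1$,*
$$\frac1n\sum_{i=1}^n(X_i^\top u)^2\ge\frac{|u|_2^2}{4M_X}\qquad\text{for all }|u|_0\le5s.$$

### A.3 Properties of the loss

Let $h(t)=E[\rho(\epsilon-t)-\rho(\epsilon)]$, so that $R(\theta_0+u)-R(\theta_0)=E[h(X^\top u)]$.

**Lemma 3.** *Under Assumption 2:*

- *(a) $\rho(T)/T\le2L\rho(t)/t$ for $1\le t\le T$;*
- *(b) $\rho(t)\ge t^2\rho(T)/(2L^2T^2)$ for $|t|\le T$;*
- *(c) $|\rho(x+t)-\rho(x)|\le L^2\rho(T)$ for all $x$, if $|t|\le T$ and $T\ge1$;*
- *(d) if Assumption 3 also holds, $h\ge\rho/C$ on $\mathbb R$.*

**Proof.** Monotonicity and (iii) give $\rho(T)\le\lceil T/t\rceil L\rho(t)$, which proves (a). For $|t|\ge1$, (b) follows from (a). For $|t|\le1$, it follows from (ii) and $\rho(T)\le LT^2/2$. For $|t|\ge1$, (c) follows from (iii). For $|t|\le1$, the increment is at most $L\le L^2\rho(1)$.

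The function $h$ is even and $h'=g$. Hence $h$ is increasing on $\mathbb R_+$, and $h(t)/t^2$ is bounded away from zero on bounded sets. This proves (d) on bounded sets, and everywhere if $\rho$ is bounded. If $\rho$ is unbounded, then $h(t)\ge\rho(t)-2LE|\epsilon|\ge\rho(t)/2$ for large $|t|$. ∎

## Appendix B. Proof of the results of Section 2

### B.1 A design with one rarely observed direction

Let $\xi$ have independent symmetric coordinates with unit variance, bounded by $\sqrt3$. Independently, let $\eta$ take each of the values $\pm\sqrt s$ with probability $1/(2s)$, and the value $0$ otherwise.

**Lemma 4.** *Suppose that $w^\top v=1$, $\|v\|\le2$, $|w|_2\le4$ and $|w|_\infty\le8/\sqrt s$. Then*
$$X=\xi+(\eta-v^\top\xi)\,w\tag{5}$$
*satisfies Assumption 4 with $M_X=100$, and $X^\top v=\eta$.*

**Proof.** The vector is centered and $X^\top v=\eta$. Since $|\eta-v^\top\xi|\le5\sqrt s$, we have $|X|_\infty\le42$. For $u\in\mathbb R^d$ and $t=w^\top u$,
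$$E[(X^\top u)^2]=|u-tv|_2^2+t^2.$$
This is at most $97|u|_2^2$. It is at least $|u|_2^2/5$, by $|u|_2\le|u-tv|_2+2|t|$ and the Cauchy–Schwarz inequality. ∎

### B.2 Fitting the noise

The next lemma shows that a given $\ell_1$-budget reduces $\widehat R$ more when spent on the noise than on the signal. It rests on an approximate, single-vector form of the $\ell_1$-quotient property (Wojtaszczyk, 2010), for which pairwise independence is enough.

**Lemma 5.** *Let Assumptions 1–4 hold, with $E|\psi(\epsilon)|>0$. Suppose that $|X^\top\theta_0|\le\sqrt s$ and $\mathbb P(X^\top\theta_0\ne0)\le2/s$. Suppose also that $(X_j)_{j\in I}$ are pairwise independent random signs, with $|I|\ge d/2$. If (2) holds with $c$ small enough, then, with probability going to $1$, there is $b\in\mathbb R^d$ such that*
$$|b|_1\le\frac{\sqrt s}{10},\qquad|b|_\infty\le\frac1{10\sqrt s},\qquad\widehat R(b)<\inf_{|\theta-\theta_0|_1\le c\sqrt s}\widehat R(\theta).$$

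**Proof.** Let $\zeta_i=1$ if $\epsilon_i\ge0$ and $\zeta_i=-1$ otherwise. For $j\in I$, let $S_j=\sum_i\zeta_iX_{ij}$. Given the noise, the vectors $(\zeta_iX_{ij})_{i\le n}$, $j\in I$, are pairwise independent and uniform on $\{-1,1\}^n$. Set
$$\pi=\mathbb P(S_j\ge nr/2),\qquad\nu=E[S_j/n\mid S_j\ge nr/2]\ge r/2.$$
Since $\log d\to\infty$ and $\log d=o(n)$, the moderate deviation estimate for the binomial law gives $\pi=d^{-1/8+o(1)}\ge d^{-1/4}$.

Define $y_j=1\{S_j\ge nr/2\}/(\pi|I|)$ for $j\in I$, and $y_j=0$ otherwise. Given the noise, $|y|_1$ has mean $1$ and, by exchangeability of the rows, $X_i^\top y$ has mean $\nu\zeta_i$. By pairwise independence, both have conditional variance at most $1/(\pi|I|)\le2d^{-3/4}=o(r^2)$.

Let $a=\sqrt s\,r/40$ and $b=(a/\nu)y$, and note that $a/\nu\le\sqrt s/20$. The bound on $|b|_\infty$ holds because $s\le d^{3/4}$. The bound on $|b|_1$ holds on the event $|y|_1\le2$, whose probability goes to $1$. Moreover,
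$$\frac1n\sum_i|X_i^\top b-a\zeta_i|=o_P(a).$$

We have $\rho(\epsilon_i-a\zeta_i)\le\rho(\epsilon_i)-a|\psi(\epsilon_i)|+La^2/2$, and $a\to0$. With probability going to $1$, at most $4n/s$ observations have $X_i^\top\theta_0\ne0$. Applying Lemma 3(c) to these observations, we obtain
$$\widehat R(b)\le\widehat R(\theta_0)-\frac a2E|\psi(\epsilon)|+4L^2\frac{\rho(\sqrt s)}s$$
with probability going to $1$. By (2), $\rho(\sqrt s)/s\le\sqrt c\,\sqrt s\,r$.

On the other hand, $R(\theta)\ge R(\theta_0)$ for all $\theta$. Lemma 1 therefore gives $\widehat R(\theta)\ge\widehat R(\theta_0)-C_0c\sqrt s\,r$ whenever $|\theta-\theta_0|_1\le c\sqrt s$. The claim follows for $c$ small enough. ∎

### B.3 Proof of Theorem 1

Lemma 5 applies to the Walsh model, and its event does not involve $P$. We work on this event, with $c\le1/3$. Suppose that a solution satisfies $|\widehat\theta-\theta_0|_1\le c\sqrt s\le\sqrt m/2$. The average of its coordinates over the support $S$ of $\theta_0$ is then at least $1/(2\sqrt m)$.

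Averaging $\widehat\theta$ over permutations of $S$ and sign changes outside $S$ yields $t\theta_0$ with $t\ge1/2$. Since $P$ is convex and symmetric,
$$P(\theta_0/2)\le P(t\theta_0)\le P(\widehat\theta).$$

The polytope $\{x:|x|_1\le\sqrt m/2,\ |x|_\infty\le1/(2\sqrt m)\}$ contains $b$, and its vertices are the signed permutations of $\theta_0/2$. Hence $P(b)\le P(\widehat\theta)<\infty$. As $\widehat R(b)<\widehat R(\widehat\theta)$, this contradicts (1).

For the lasso with $\lambda\ge2C_0r$, inequality (12) in Section C.2 gives $|\widehat\theta-\theta_0|_1\le4\sqrt s\,|\widehat\theta-\theta_0|_2$. This proves the last statement. ∎

### B.4 Proof of Theorem 2

Let $\mathcal T=\{\theta\in\Theta_s:|\theta|_1\ge\sqrt s/2\}$, and let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|$. We first show that
$$\sup_{\theta\in\mathcal T}y^\top\theta\ge\|y\|_*/4\qquad\text{for all }y\ne0.\tag{6}$$
Let $S$ index the $s$ largest values of $|y_j|$. Then $\|y\|_*\le|y_S|_2+\sqrt s\,|y_{S^c}|_\infty\le2|y_S|_2$. Let $\sigma$ be a vector with entries $\pm1$ on $S$ and $0$ elsewhere, such that $\sigma_jy_j\ge0$. The vector $\theta=(y_S/|y_S|_2+\sigma/\sqrt s)/2$ lies in $\mathcal T$ and has $y^\top\theta\ge|y_S|_2/2$. This proves (6).

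Take a finite $1/16$-net of $\mathcal T$ for $\|\cdot\|$, made of points of $\mathcal T$. Choose $\theta_0$ in this net to maximize
$$\theta\mapsto\inf\{P(\vartheta):\|\vartheta-\theta\|\le1/16\}.$$
Use the design (5) with random signs for $\xi$, with $v=\theta_0$ and with $w=\operatorname{sign}(\theta_0)/|\theta_0|_1$. Lemma 4 applies. So does Lemma 5, with $I$ the complement of the support of $\theta_0$. The resulting vector $b$ satisfies $\|b\|\le1/10$, because $|b|_2^2\le|b|_1|b|_\infty$.

Suppose that a solution satisfies $\|\widehat\theta-\theta_0\|\le c\le1/16$, and fix $\gamma>0$. By the choice of $\theta_0$, the convex set $\{P\le P(\widehat\theta)+\gamma\}$ comes within $1/16$ of every point of the net, hence within $1/8$ of every point of $\mathcal T$. By (6), its support function is at least $\|\cdot\|_*/8$. It therefore contains the open ball of radius $1/8$, and in particular $b$.

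Letting $\gamma\to0$ gives $P(b)\le P(\widehat\theta)$. As $\widehat R(b)<\widehat R(\widehat\theta)$, this contradicts (1). ∎

### B.5 Weak coefficients act as noise

From now on in Appendix B, $\xi_1,\dots,\xi_n$ are independent and uniform on $[-\sqrt3,\sqrt3]^d$, and the $\epsilon_i$ are standard normal. The next lemma adapts to this design the second moment argument for detection with unknown variance (Ingster, Tsybakov and Verzelen, 2010; Verzelen, 2012).

**Lemma 6.** *Let $k=O(d^{1/3})$ satisfy $n(kr^2)^4\to0$. Let $z$ be the indicator vector of a uniform $k$-subset of a fixed set of at least $d/2$ coordinates, independent of $(\xi_i,\epsilon_i)_{i\le n}$. For $n$ large, all $0\le\delta\le4r/15$ and all Borel sets $A$,*
$$\mathbb P\big((\xi_i,\ \epsilon_i+\delta z^\top\xi_i)_{i\le n}\in A\big)\le2\,\mathbb P\big((\xi_i,\ \sqrt{1+k\delta^2}\,\epsilon_i)_{i\le n}\in A\big)^{1/4}.$$

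**Proof.** The coordinates of $\xi$ have vanishing odd moments and even moments $3^l/(2l+1)\le(2l-1)!!$. Hence the even moments of any linear form $W$ in $\xi$ are at most those of a centered Gaussian with the same variance $\nu$. In particular, $E[e^{W^2}]\le(1-2\nu)^{-1/2}\le e^{2\nu}$ when $\nu\le1/4$.

Let $\mathbb P_1$ and $\mathbb P_3$ be the laws on the left and on the right of the statement. The density $f$ of $\epsilon+\delta z^\top\xi$ does not depend on $z$. Let $\mathbb P_2$ be the law under which the responses are independent draws from $f$, independent of the $\xi_i$.

*Comparing $\mathbb P_1$ with $\mathbb P_2$.* Let $\ell_z(\xi,y)=\phi(y-\delta z^\top\xi)/f(y)$, and let $z'$ be an independent copy of $z$. Then
$$1+\chi^2(\mathbb P_1,\mathbb P_2)=E_{z,z'}\big[(E_2[\ell_z\ell_{z'}])^n\big].$$
Let $J$ be the intersection of the two supports, $W=\delta\sum_{j\in J}\xi_j$ and $\nu=|J|\delta^2$, where $\xi_j$ now denotes a coordinate of a single draw $\xi$.

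Given $(\xi_J,y)$, the variables $\ell_z$ and $\ell_{z'}$ are independent under $\mathbb P_2$. Their common conditional mean is the density of $(\xi_J,\epsilon+\delta z^\top\xi)$ with respect to the product of its marginals. This response is $\epsilon+W$ plus an independent variable. The data processing inequality therefore gives
$$E_2[\ell_z\ell_{z'}]\le\int\frac{E[\phi(y-W)^2]}{E[\phi(y-W)]}\,dy\le e^{\nu/2}E[e^{W^2}]\le e^{3\nu}.$$
The second step uses Jensen's inequality, in the form $E[\phi(y-W)]\ge\phi(y)e^{-\nu/2}$.

We have $3n\delta^2\le\log(d)/4$ and $\mathbb P(|J|\ge j)\le\binom kj(2k/d)^j$. It follows that
$$1+\chi^2(\mathbb P_1,\mathbb P_2)\le E[d^{|J|/4}]\le\exp(2k^2d^{-3/4})\to1.$$

*Comparing $\mathbb P_2$ with $\mathbb P_3$.* Now let $W=\delta z^\top\xi$, $\nu=k\delta^2$ and $G\sim\mathcal N(0,\nu)$. Let $f_G$ be the density of $\mathcal N(0,1+\nu)$. The identity $\int\phi(y-x)\phi(y-x')/\phi(y)\,dy=e^{xx'}$ yields
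$$\int\frac{(f-f_G)^2}{\phi}=\sum_{l\ge0}\frac{(E[W^l]-E[G^l])^2}{l!}\le\sum_{l\ge2}\nu^{2l}.$$
Here we used that the odd moments and the second moments agree, and that $((2l-1)!!)^2\le(2l)!$. Since $f_G\ge\phi/2$, we get $1+\chi^2(\mathbb P_2,\mathbb P_3)\le(1+3\nu^4)^n\to1$.

The Cauchy–Schwarz inequality now gives $\mathbb P_1(A)^2\le2\mathbb P_2(A)$ and $\mathbb P_2(A)^2\le2\mathbb P_3(A)$. ∎

### B.6 Proof of Theorem 3

Write $N(u)=|u|_2\vee r|u|_1$, so that $N(u)\le\|u\|$, and let $\kappa=E[\epsilon\psi(\epsilon)]>0$. The constants are chosen in the following order: $\alpha\in(0,1)$ small in Step 2, then $K\ge1$ large in Step 5, then $c$ small.

*Preliminaries.* Let $q=\rho(B\sqrt s)/s$ and $\bar q=q\vee r$, and take $c<1/L$. If $sr\le1$, then $\rho(B\sqrt s)\ge\rho(sr)\ge s^2r^2/L$, against (3). Hence $B\sqrt s\ge sr>1$, and (3) gives $cs^2r^2\ge\rho(1)\ge1/L$. Together with $q\le csr^2$, this shows that
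$$\bar q\le\sqrt{cL}\,sr^2\le\sqrt{cL}\,B^2.$$
Also $q\le L/\sqrt s$, so $q^3\le L^2q/s\le L^2r^2$ and $\bar q=O(r^{2/3})$.

Set $\delta=r/5$, $k=\lceil K\bar q/\delta^2\rceil$ and $\tau=k\delta^2$. Then $K\bar q\le\tau\le2K\bar q$. For $c$ small enough,
$$k\le s/2,\qquad\sqrt\tau\le\alpha B/8.$$
Moreover $k=O(r^{-4/3})=O(d^{1/3})$ and $n\tau^4=O((\log^4(d)/n)^{1/3})\to0$. Thus Lemma 6 is available.

*Step 1: the parameter favored by the penalty.* For $\theta\in\mathbb R^d$ and $Z\in\mathbb R^n$, define
$$V(\theta,Z)=\inf_{N(u)\le\alpha B}\Big\{\frac1n\sum_i\rho(Z_i-\xi_i^\top u)+P(\theta+u)\Big\},\qquad\mu=\inf_{\|\theta\|\le B}E[V(\theta,\boldsymbol\epsilon)],$$
where $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)$. If $\mu=\infty$, then $P$ is infinite on $\{N\le\alpha B\}$, and the theorem holds with $\theta_0=0$ and $X=\xi$. Otherwise, fix $\theta^*$ with $\|\theta^*\|\le B$ and $E[V(\theta^*,\boldsymbol\epsilon)]\le\mu+1/n$.

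For each $\theta$, either $V(\theta,\cdot)$ is identically infinite, or $V(\theta,\boldsymbol\epsilon)$ is an $L\sqrt{2/n}$-Lipschitz function of $(\xi_i,\epsilon_i)_{i\le n}$ for the Euclidean norm. A uniform variable is a Lipschitz function of a normal one. In the finite case, Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6) thus gives $C_1=C_1(L)$ such that
$$\mathbb P\big(|V(\theta,\boldsymbol\epsilon)-E[V(\theta,\boldsymbol\epsilon)]|>C_1r\big)\le n^{-8}.\tag{7}$$

*Step 2: extra noise raises the minimal value.* For $1\le\sigma\le1+\tau$ and $x\in\mathbb R$,
$$|\psi(\sigma\epsilon_i-x)-\psi(\epsilon_i)|\le L\tau|\epsilon_i|+2L|x|^{1/2}.$$
Outside an event of probability $n^{-8}$, the following three bounds hold:
$$\frac1n\sum_i\epsilon_i\psi(\epsilon_i)\ge\frac{3\kappa}4,\qquad\frac1n\sum_i\epsilon_i^2\le2,\qquad\sup_{N(u)\le\alpha B}\frac1n\sum_i|\xi_i^\top u|\le(1+C_0)\alpha.$$
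The first two fail with exponentially small probability. The third is Lemma 1 applied to $f(t,y)=|t|$.

By the Cauchy–Schwarz inequality, for $\alpha$ small enough we have on this event
$$\frac{\partial}{\partial\sigma}\,\frac1n\sum_i\rho(\sigma\epsilon_i-\xi_i^\top u)=\frac1n\sum_i\epsilon_i\psi(\sigma\epsilon_i-\xi_i^\top u)\ge\frac\kappa2$$
for all $1\le\sigma\le1+\tau$ and $N(u)\le\alpha B$.

For $|t|\le1/3$, the number $\sigma_t=\sqrt{1+(1+t)^2\tau}$ lies in $[1+\tau/5,1+\tau]$. Hence $V(\theta,\sigma_t\boldsymbol\epsilon)\ge V(\theta,\boldsymbol\epsilon)+\kappa\tau/10$ on the same event. Set $\mu^+=\mu+\kappa\tau/10-C_1r$. By (7), for each fixed $\|\theta\|\le B$ and $|t|\le1/3$,
$$\mathbb P\big(V(\theta,\sigma_t\boldsymbol\epsilon)<\mu^+\big)\le2n^{-8}.\tag{8}$$

*Step 3: the example.* Let $u^*$ attain the infimum in $V(\theta^*,\boldsymbol\epsilon)$ up to $1/n$. It can be chosen measurable, because the infimum may be restricted to a countable dense subset of the graph of $u\mapsto P(\theta^*+u)$ over the admissible $u$ where this function is finite.

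Let $m=\lfloor s/2\rfloor$. A uniformly drawn vector with $m$ entries equal to $\pm m^{-1/2}$, and all others zero, has covariance $I_d/d$. There is therefore a deterministic such vector $e$ with
$$E[(e^\top u^*)^2]+(e^\top\theta^*)^2\le2B^2/d.$$

Let $z$ be the indicator of a uniform $k$-subset of the complement of the support of $e$, independent of everything else. Define
$$\theta_0=\frac B2\,e+\delta z,\qquad v=\frac{\theta_0-\theta^*}B,\qquad w=\frac e{e^\top v}.$$
Then $\theta_0\in\Theta_s$, $\|\theta_0\|\le B$ and $\|v\|\le2$. Also $e^\top v=1/2-e^\top\theta^*/B\ge1/4$, so Lemma 4 applies.

Let $X_i=\xi_i+(\eta_i-v^\top\xi_i)w$ and $Y_i=X_i^\top\theta_0+\epsilon_i$. We prove the conclusion on average over $z$. It then holds for at least one deterministic value of $z$.

For $\vartheta\in\mathbb R^d$ and $t=w^\top(\vartheta-\theta_0)/B$, the residuals are
$$Y_i-X_i^\top\vartheta=\epsilon_i-\xi_i^\top(\vartheta-\theta_0-tBv)-tB\eta_i.\tag{9}$$
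With probability going to $1$, at most $2n/s$ of the $\eta_i$ are nonzero. By Lemma 3(c), terms $tB\eta_i$ with $|t|\le1$ then change the empirical risk by at most $2L^2q$.

*Step 4: the criterion is large near $\theta_0$.* For $|t|\le1/3$, set
$$a(t)=(1+t)\frac B2\,e-t\theta^*,\qquad Z_i(t)=\epsilon_i+(1+t)\delta z^\top\xi_i.$$
The vector $a(t)$ does not depend on $z$, and $\|a(t)\|\le B$. Hence $V(a(t),Z(t))$ is a fixed Borel function of $(\xi_i,Z_i(t))_{i\le n}$. Lemma 6, applied with $(1+t)\delta\le4r/15$, and (8) give
$$\mathbb P\big(V(a(t),Z(t))<\mu^+\big)\le3n^{-2}.$$
With probability going to $1$, we therefore have $V(a(t),Z(t))\ge\mu^+$ at every point of the grid $n^{-1}\mathbb Z\cap[-1/3,1/3]$.

Now let $N(\vartheta-\theta_0)\le\alpha B/20$. The number $t$ in (9) satisfies $|t|\le\alpha/5$. Let $t'$ be the nearest grid point. Since $a(t')=\theta_0+t'Bv-(1+t')\delta z$,
$$N(\vartheta-a(t'))\le\frac{\alpha B}{20}+2B\Big(\frac\alpha5+\frac1n\Big)+\frac43\sqrt\tau\le\alpha B.$$
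The residual (9) equals
$$Z_i(t')-\xi_i^\top(\vartheta-a(t'))+(t-t')Bv^\top\xi_i-tB\eta_i.$$
The third term is at most $4\sqrt s/n=o(r)$ in absolute value. We conclude that, with probability going to $1$,
$$\inf_{N(\vartheta-\theta_0)\le\alpha B/20}\{\widehat R(\vartheta)+P(\vartheta)\}\ge\mu+\frac{\kappa\tau}{10}-(C_1+1)r-2L^2q.\tag{10}$$

*Step 5: the criterion is small near $\theta^*$.* Take $\vartheta^*=\theta^*+u^*$. In (9), we then have $t=-1+t^*$ with $t^*=w^\top u^*/B$, and the residuals are
$$\epsilon_i-\xi_i^\top u^*+B\eta_i+t^*B(v^\top\xi_i-\eta_i).$$
By the choice of $e$, $t^*=O_P(d^{-1/2})=O_P(1/n)$. The last term is thus $O_P(\sqrt s/n)=o_P(r)$, uniformly in $i$. The definitions of $u^*$ and $\theta^*$, together with (7), give
$$\widehat R(\vartheta^*)+P(\vartheta^*)\le\mu+(C_1+1)r+2L^2q\tag{11}$$
with probability going to $1$.

Choose $K$ such that $\kappa K/10>2C_1+2+4L^2$. Since $\tau\ge K\bar q$, the right side of (10) exceeds that of (11). No solution of (1) can then satisfy $N(\widehat\theta-\theta_0)\le\alpha B/20$. Taking $c\le\alpha/20$ ends the proof. ∎

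## Appendix C. Proof of the results of Section 3

### C.1 Proof of Proposition 1

Let $T=M_X|u|_1$, so that $|X^\top u|\le T$. By Lemma 3(b) and (d),
$$E[h(X^\top u)]\ge\frac{\rho(T)}{CT^2}\,E[(X^\top u)^2].$$
It remains to use $\rho(T)\ge\rho(|u|_1)$ and Assumption 4. ∎

### C.2 Proof of Theorem 4

Let $\lambda\ge2C_0r$, and work on the event of Lemma 1. A global minimizer satisfies $|\widehat\theta|_1\le\widehat R(\theta_0)/\lambda+|\theta_0|_1=O_P(\sqrt n)$, so we may assume that $|\widehat\theta-\theta_0|_1\le n^2$. Errors with $\ell_1$-norm at most $1/n$ already satisfy the conclusion.

Consider any $u$ with $1/n<|u|_1\le n^2$ such that the criterion at $\theta_0+u$ is at most its value at $\theta_0$. Write $\mathcal E(u)=R(\theta_0+u)-R(\theta_0)$. Then
$$\mathcal E(u)\le\frac\lambda2|u|_1+\lambda(|\theta_0|_1-|\theta_0+u|_1).$$
Let $S$ be the support of $\theta_0$. The last bracket is at most $2(|u_S|_1\wedge|\theta_0|_1)-|u|_1$. Therefore
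$$\mathcal E(u)+\frac\lambda2|u|_1\le2\lambda(|u_S|_1\wedge|\theta_0|_1)\le2\lambda\sqrt s\,(|u|_2\wedge1).\tag{12}$$
In particular, $|u|_1\le4\sqrt s\,(|u|_2\wedge1)$. Now take $\lambda=Kr$.

If $|u|_1\le1$, Proposition 1 and Assumption 2(ii) give $\mathcal E(u)\ge|u|_2^2/C$. Then (12) yields $\|u\|\le4|u|_2\le C\sqrt s\,r$.

If $|u|_1>1$, Proposition 1, (12) and Lemma 3(a) with $T=4\sqrt s$ give
$$2\lambda\ge\frac{\mathcal E(u)}{|u|_1}\ge\frac{\rho(|u|_1)}{Cs|u|_1}\ge\frac{\rho(\sqrt s)}{C's^{3/2}}.$$
The condition of part (i), with a large enough constant, excludes this case. This proves (i).

For (ii), minimize the criterion over $\{|\theta-\theta_0|_1\le1\}$. The first case gives the required bound, and in particular an $\ell_1$-error of at most $Csr$. Under the condition of (ii), with a large enough constant, this is less than $1$. The minimizer is then interior, hence a local minimizer on $\mathbb R^d$. ∎

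### C.3 Proof of Theorem 5

We use a standard model selection argument, conditionally on the covariates. Let $D(t)=\rho(\epsilon-t)-\rho(\epsilon)$, whose mean is $h(t)$. We always have $|D(t)|\le L|t|$. In addition, either $D(t)$ is uniformly bounded, or $\epsilon$ is sub-Gaussian and $|D(t)-\rho(t)|\le2L|\epsilon|$.

In both cases, $D(t)-h(t)$ is sub-Gaussian with variance factor $C(t^2\wedge1)$, which is at most $C'h(t)$ by Lemma 3(d). Hence there is a constant $\gamma>0$ such that $E[\exp(-\gamma\{D(t)-h(t)/2\})]\le1$ for all $t$.

Let $H(u)=n^{-1}\sum_ih(X_i^\top u)$. For fixed $u$ and $x>0$, Markov's inequality gives
$$\mathbb P\Big(\widehat R(\theta_0+u)-\widehat R(\theta_0)<\frac{H(u)}2-\frac x{\gamma n}\Big)\le e^{-x}.$$
There are at most $d^{5j}$ vectors with $j$ nonzero coordinates, all in $(nd)^{-1}\mathbb Z\cap[-n^2,n^2]$. Take $x=6j\log d$ and a union bound over these vectors and over $j\ge1$.

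Rounding a vector toward zero on this grid does not increase its support and moves it by at most $1/n$ in $\ell_1$-norm. It therefore changes $\widehat R$ and $H$ by at most $C/n$. It follows that, with probability going to $1$,
$$\widehat R(\theta_0+u)-\widehat R(\theta_0)\ge\frac{H(u)}2-C_2r^2|u|_0\qquad\text{for all }|u|_1\le n^2.$$

Since $|\widehat\theta|_1\le n\{\widehat R(\theta_0)+P(\theta_0)\}=O_P(n)$, we may apply this to $u=\widehat\theta-\theta_0$. We obtain
$$\frac{H(u)}2+Kr^2|\widehat\theta|_0\le C_2r^2(|\widehat\theta|_0+s)+Kr^2s+\frac{\sqrt s}n.$$
For $K\ge2(C_2\vee1)$, this gives $|\widehat\theta|_0\le4s$ and $H(u)\le4Ksr^2$.

Assume that $u\ne0$ and let $T=M_X\sqrt{5s}\,|u|_2$. As $|u|_0\le5s$, we have $T\ge\max_i|X_i^\top u|$ and $T\ge\sqrt s\,\|u\|$. Lemma 3(b), Lemma 3(d) and Lemma 2 yield
$$4Ksr^2\ge H(u)\ge\frac{\rho(T)}{CT^2}\cdot\frac1n\sum_i(X_i^\top u)^2\ge\frac{\rho(\sqrt s\,\|u\|)}{C's},$$
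which is (4).

Finally, Lemma 3(b) gives $\rho(\sqrt s\,\|u\|)\ge(\|u\|\wedge1)^2\rho(\sqrt s)/(2L^2)$. This proves the consistency statement. ∎
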